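# On the Round Complexity of Training Ensembles in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated ensembling, $M$ clients train separate non-convex models that are coupled by a loss on their averaged logits. Existing methods need $\mathcal O(1/\varepsilon)$ communication rounds to reach squared gradient norm $\varepsilon$, however much local work they do. We determine the optimal number of rounds, up to absolute constants, for smooth convex losses and high-dimensional logit tables. In terms of the initial gap it is $\Theta(\varepsilon^{-1/2}+M^{-1/2}\varepsilon^{-1})$. In terms of the logit range it is $\Theta(\varepsilon^{-1/4}+M^{-3/2}\varepsilon^{-1})$. Thus a large ensemble of non-convex models can be trained at the accelerated rates of convex optimization. Our algorithm exchanges only quantized logits and solves local distillation problems to global optimality. Its output is also nearly globally optimal for the ensemble. The matching lower bounds hold for all randomized protocols with unlimited computation and arbitrary messages of subexponential length. Finally, we show that local gradient steps of the standard zero-respecting kind cannot give this acceleration.

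## 1 Introduction

An ensemble predicts by averaging several models. This suits federated learning (FL), since each client can keep its own data and architecture and share only predictions. Parfenov et al. [2026] formalize the training of such a system as the minimization of

$$F(x)=\frac{\lambda}{N}\sum_{i=1}^N\mathcal L_i\Big(\frac1M\sum_{m=1}^M f_{m,i}(x_m)\Big)+\sum_{m=1}^M F_m(x_m).\tag{1}$$

Here $x_m$ is the model of client $m$, $F_m$ is its private loss, and $f_{m,i}(x_m)\in\mathbb R^a$ is its logit vector on shared observation $i$.

They combine local steps, compression and variance reduction to make communication cheaper. However, all their bounds on the number of rounds are proportional to $1/\varepsilon$, as for gradient descent. They also point out that acceleration through local work has not been established in general non-convex FL. This leaves a basic question: *how many rounds does it take to train an ensemble, and what can local computation save?*

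Suppose that the losses are convex and $L_{\mathcal L}$-smooth, the logits are $G$-Lipschitz and bounded by $R$, and the initial gap is at most $\Delta$. Put

$$D=\frac{\lambda L_{\mathcal L}G^2}{M},\qquad \Gamma=\lambda L_{\mathcal L}R^2,\qquad K_\Delta=\frac{D\Delta}{\varepsilon},\qquad K_\Gamma=\frac{D\Gamma}{\varepsilon}.$$

The coupling constant $D$ is the one used by Parfenov et al. With many local steps and no compression, their method `JEF21` reaches $\mathbb E\|\nabla F\|^2\le\varepsilon$ in $\mathcal O(K_\Delta+\lambda L_{joint}\Delta/\varepsilon)$ rounds, where $L_{joint}$ is the smoothness of the joint term. We prove that the optimal number of rounds is of order

$$T^*=\min\Big\{K_\Delta^{1/2}+\frac{K_\Delta}{M^{1/2}},\ \ K_\Gamma^{1/4}+\frac{K_\Gamma}{M^{3/2}}\Big\}.\tag{2}$$

**Contributions.**

- **An accelerated method.** Our algorithm attains (2) with no convexity of the models, no bound on their curvature and no similarity between clients (Theorem 3.1). After $T$ rounds, its output is also within $\mathcal O(\Gamma/T^2+\Gamma/M)$ of the global optimum.
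- **Optimality among all protocols.** Neither guarantee can be improved by more than a constant factor, whatever the messages encode (Theorem 4.1).
- **A separation.** Zero-respecting methods need $\Omega(\min\{K_\Delta,K_\Gamma\})$ rounds for every $M\ge 2$, regardless of the number of local steps (Theorem 4.2).

## 2 Brief Related Work

**Convexification by averaging.** Sums of many non-convex sets are nearly convex, by the Shapley–Folkman lemma [Aubin and Ekeland, 1976]. The closest work to ours is by Bonnans et al. [2022]. They replace each agent's decision by a distribution, run Frank–Wolfe and round by independent sampling. For (1), this gives a gap of $\mathcal O(\Gamma/T+\Gamma/M)$. As a warm start for descent, it would give stationarity in $\mathcal O(K_\Gamma^{1/2}+K_\Gamma/M)$ rounds. We use their relaxation and rounding estimate. Related methods handle affine constraints [Dubois-Taine and d'Aspremont, 2024, Dubois-Taine et al., 2026].

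**Acceleration and small gradients.** Our inner loop is an accelerated method in the form of Tseng [2008], with subproblems solved by Frank–Wolfe as in Lan and Zhou [2016]. The outer loops adapt proximal schemes for weakly convex functions [Carmon et al., 2018] and recursive regularization for convex ones [Allen-Zhu, 2018, Lan et al., 2023]. In our setting, the regularized problems can remain non-convex at every stage.

**Lower bounds.** Round lower bounds usually restrict the form of the updates [Arjevani and Shamir, 2015, Luo et al., 2026]. Bounds for unrestricted protocols typically count bits [Korhonen and Alistarh, 2021, Babichenko et al., 2019]. Our instances draw on the chain functions of Carmon et al. [2020, 2021], and we use the round elimination technique of Miltersen et al. [1998].

## 3 Acceleration in the Ensembling Setup

### 3.1 Preliminaries

A *logit table* is an element of $\mathcal H=(\mathbb R^a)^N$, with norm $\|z\|^2=\frac1N\sum_i\|z_i\|^2$. We write $f_m=(f_{m,i})_{i\le N}$. Squared norms on products over clients are sums over clients.

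**Assumption 3.1.** *Each $\mathcal L_i$ is convex and $L_{\mathcal L}$-smooth.*

**Assumption 3.2.** *Each $f_m:\mathbb R^{d_m}\to\mathcal H$ is differentiable and $G$-Lipschitz, and $\|f_m\|\le R$.*

**Assumption 3.3.** *Each $F_m$ is differentiable, and $F(x^0)-F^*\le\Delta$, where $F^*=\inf F$. For all $\rho>0$ and $z\in\mathcal H$, the following minimum is attained:*

$$\min_{x_m}\ F_m(x_m)+\rho\|f_m(x_m)-z\|^2.\tag{3}$$

Assumption 3.1 covers cross-entropy and squared loss. Problem (3) is local training with distillation toward a given table. We call a solver of (3) the *local oracle*.

**Definition 3.1.** In a *$(T,B)$-protocol*, client $m$ knows $(F_m,f_m)$ completely. The losses $\mathcal L_i$, the constants, the point $x^0$ and a random string are public. In each of $T$ rounds, every client sends $B$ bits to the server, which then broadcasts any message. At the end, client $m$ outputs $\hat x_m$. Computation is unrestricted.

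Put $g_m=f_m/G$, $g(x)=(g_m(x_m))_{m\le M}$ and $\mathrm d(x,c)=\|g(x)-g(c)\|$. Then $\mathrm d^2\le4\Gamma/D$. The joint term of (1) equals $\Psi(g(x))$, where $\Psi(u)=\frac\lambda N\sum_i\mathcal L_i(\frac GM\sum_mu_{m,i})$. Assumption 3.1 gives

$$0\le\Psi(u+w)-\Psi(u)-\langle\nabla\Psi(u),w\rangle\le\frac D{2M}\Big\|\sum_mw_m\Big\|^2\le\frac D2\|w\|^2.\tag{4}$$

In particular, $\nabla\Psi$ is $D$-Lipschitz. For independent centered perturbations $w_m$, the expected error in (4) is at most $\frac{D}{2M}\mathbb E\|w\|^2$. This factor $1/M$ is the source of the acceleration.

All communication uses a one-round operation $\mathrm{Exchange}(w,\xi)$. The clients round their tables $w_m$ to a grid so that $\|\tilde w-w\|\le\xi/D$, and the server broadcasts $\sum_m\tilde w_m$. From this sum, every client computes $y=\nabla\Psi(\tilde w)$. Thus $\|y-\nabla\Psi(w)\|\le\xi$.

### 3.2 Algorithm

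A *mixture* $\pi_m$ is a finitely supported distribution over the models of client $m$. Functions are extended to mixtures by averaging, so that $g_m(\pi_m)=\mathbb E_{x_m\sim\pi_m}g_m(x_m)$. Algorithm 1 takes an objective $H(x)=\Psi(g(x))+\sum_mh_m(x_m)$ and a center $c$. It optimizes over mixtures and then samples one model per client.

> **Algorithm 1** $\texttt{MIX}(H,c,\mu,\eta)$ with tolerance $\tau$
>
> 1. Set $n=\lceil\sqrt{8D/\eta}\,\rceil$ and $\ell_m=h_m+\frac\mu2\|g_m-g_m(c_m)\|^2$. Let $\nu_m^0=\pi_m^0$ be the point mass at $c_m$.
> 2. **For** $t=1,\dots,n$, with $\theta_t=\frac2{t+1}$ and $\beta_t=\frac{2D}t(2-\frac tn)$:
>    - Set $w^t=(1-\theta_t)g(\nu^{t-1})+\theta_tg(\pi^{t-1})$ and $y^t=\mathrm{Exchange}(w^t,\sqrt{D\tau}/n)$.
>    - Each client finds a mixture $\pi_m^t$ satisfying (5) below.
>    - Set $\nu_m^t=(1-\theta_t)\nu_m^{t-1}+\theta_t\pi_m^t$.
> 3. **Return** independent samples $X_m\sim\nu_m^n$.

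With $v_m=y_m^t+\beta_t(g_m(\pi_m^t)-g_m(\pi_m^{t-1}))$, the local condition is

$$\ell_m(\pi_m^t)+\langle v_m,g_m(\pi_m^t)\rangle\le\ell_m(x_m)+\langle v_m,g_m(x_m)\rangle+\frac\tau{2M}\quad\text{for all }x_m.\tag{5}$$

Lemma A.1 shows how to meet it with the local oracle. The full method is **J**oint **A**nnealed **M**ixtures, or `JAM`.

> **Algorithm 2** `JAM` with a budget of $T\ge19$ rounds
>
> 1. Set $\sigma=\min\{T/19,\sqrt M\}$, $\eta=D/\sigma^2$, $\eta_j=2^j\eta$, $S=\lfloor T/(19\sigma)\rfloor$, $J=\lceil\log_2\sigma^2\rceil$, $E=\min\{\Delta,4\Gamma/\sigma^2\}$ and $\tau=8^{-J}E/S$.
> 2. Draw $\iota$ uniformly from $\{1,\dots,S\}$. **For** $j=1,\dots,\iota$, set $x^j=\texttt{MIX}(F,x^{j-1},\eta,\eta)$.
> 3. Set $c^0=x^\iota$ and $H_0=F+\eta\,\mathrm d(\cdot,c^0)^2$.
> 4. **For** $j=0,\dots,J-1$, set $c^{j+1}=\texttt{MIX}(H_j,c^j,18\eta_j,\eta_j)$ and $H_{j+1}=H_j+9\eta_j\,\mathrm d(\cdot,c^j)^2$.
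> 5. Set $y=\mathrm{Exchange}(g(c^J),\sqrt{D\tau})$ and write $H_J=\Psi\circ g+\sum_mh_m$. Client $m$ **returns** a minimizer $\hat x_m$ of $h_m+\langle y_m,g_m\rangle+D\|g_m-g_m(c_m^J)\|^2$.

Line 5 is one oracle call. Each client ends with a single model.

### 3.3 Theoretical analysis

Throughout, $c_0,C_0>0$ denote absolute constants whose values may change, and

$$s=\min\{T,\sqrt M\},\qquad E_T=\min\{\Delta,\Gamma/s^2\}.$$

**Theorem 3.1.** *Let Assumptions 3.1–3.3 hold and $T\ge19$. Then `JAM` uses at most $T$ rounds, and*

$$\mathbb E\|\nabla F(\hat x)\|^2\le C_0\frac{DE_T}{Ts},\qquad\mathbb EF(\hat x)-F^*\le C_0E_T.$$

*Each message, in either direction, has $\mathcal O\big(Na\log(NaMT(2+\Gamma/\Delta))\big)$ bits. Each client makes $\mathrm{poly}(T,1+\Gamma/\Delta)$ oracle calls.*

The proof is in Appendix A.1. One call of `MIX` acts as a global proximal step on the non-convex objective, with error $\eta$ in the proximal parameter. This holds for $\eta$ as small as $D/M$, at a cost of $\mathcal O(\sqrt{D/\eta})$ rounds. Line 2 therefore takes steps up to $M$ times longer than those of gradient descent.

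The sampling in these long steps destroys stationarity, and Line 4 restores it. Each stage convexifies and samples again with stronger regularization, which reduces the remaining gap by a constant factor. The costs of the stages form a geometric series.

**Discussion.** The bound $D\Delta/(Ts)$ does not depend on $R$. For an example of the other bound, weight the two parts of (1) equally by taking $\lambda=M$. Treat $L_{\mathcal L},G,R$ as constants, and ask for accuracy $\bar\varepsilon$ per client, so $\varepsilon=M\bar\varepsilon$. Then `JAM` needs $\mathcal O(\bar\varepsilon^{-1/4}+M^{-3/2}\bar\varepsilon^{-1})$ rounds. Once $M\ge\bar\varepsilon^{-1/2}$, this is the fourth root of the previous rate.

## 4 Limits of Communication Efficiency

### 4.1 Arbitrary protocols

A client that knows its whole loss could send something more useful than logits. The next theorem shows that this does not help.

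**Theorem 4.1.** *Let $M\ge2$, $T,B\ge1$ and $\lambda,L_{\mathcal L},G,R,\Delta>0$. Suppose that $Na\ge C_0MT^6\log(2MTB)$. For every $(T,B)$-protocol, there is an instance satisfying Assumptions 3.1–3.3, with quadratic losses and Lipschitz $\nabla F$, on which with probability at least $1/2$,*

$$\|\nabla F(\hat x)\|^2\ge c_0\frac{DE_T}{Ts}\qquad\text{and}\qquad F(\hat x)-F^*\ge c_0E_T.$$

The proof is in Appendix A.3. Two teams of clients own alternate levels of a tree of pointers, and a chain function lies along the path that these pointers define. Every good output reveals a deep vertex of this path, which takes many rounds to find.

The inequality $DE_T/(Ts)\le\varepsilon$ holds exactly when $Ts\ge K_\Delta$ or $Ts^3\ge K_\Gamma$. Solving for $T$ gives the following result.

**Corollary 4.1.** *Let $M\ge2$ and $\min\{K_\Delta,K_\Gamma\}\ge C_0$, and let $Na$ be sufficiently large. For every message length between that of `JAM` and $2^{\sqrt{Na}}$, the minimax number of rounds needed for $\mathbb E\|\nabla F(\hat x)\|^2\le\varepsilon$ is $\Theta(T^*)$, with $T^*$ given by (2).*

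**Discussion.** The second inequality of Theorem 4.1 holds for arbitrarily large $T$. Hence the relaxation gap $\Gamma/M$ is a barrier for all protocols with dimension-free round guarantees. The theorem also allows $N=1$, where our Lipschitz condition coincides with the per-observation condition of Parfenov et al.

### 4.2 Local gradient steps

We adapt the zero-respecting model [Arjevani and Shamir, 2015, Carmon et al., 2020] to problem (1).

**Definition 4.1.** In a *zero-respecting* method, client $m$ holds a set $P_m$ of parameter coordinates and a set $U_m$ of table coordinates. Initially, $P_m=\operatorname{supp}x_m^0$ and $U_m=\emptyset$. As often as it likes, the client may choose $x_m$ supported in $P_m$ and $z$ supported in $U_m$, and then:

- add the support of $f_m(x_m)$ to $U_m$;
- add the supports of $\nabla F_m(x_m)$ and of all vectors $\big(\frac{\partial f_{m,i}}{\partial x_m}\big)^{\top}\nabla\mathcal L_i(z_i)$ to $P_m$.

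A round replaces every $U_m$ by $\bigcup_{m'}U_{m'}$. The output $\hat x_m$ is supported in $P_m$.

This class contains the algorithms of Parfenov et al. with sparsifying compressors such as Top-$C$.

**Theorem 4.2.** *Let $M\ge2$, $T\ge1$, $Na\ge T+2$ and $\lambda,L_{\mathcal L},G,R,\Delta>0$. There is an instance satisfying Assumptions 3.1–3.3, with Lipschitz $\nabla F$, on which every zero-respecting method with $T$ rounds has*

$$\|\nabla F(\hat x)\|^2\ge c_0D\min\{\Delta,\Gamma\}/T.$$

**Discussion.** The proof is in Appendix A.4. The $1/\varepsilon$ round dependence of the existing algorithms is optimal within their class. For large ensembles, however, that class needs polynomially more rounds than the problem requires.

## 5 Conclusion

We determined the high-dimensional minimax rates of federated ensemble training, both for stationarity and for global suboptimality. Measured in rounds, an ensemble of $M$ non-convex models behaves like a $D$-smooth problem whose negative curvature is only $D/M$. Ensemble size therefore reduces communication, provided that clients can solve their own training problems.

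## 6 Limitations and future work

**Local computation.** Problem (3) can be computationally hard. Theorem 3.1 bounds oracle calls rather than running time. The constants are not optimized, and we report no experiments.

**Bits and dimension.** `JAM` sends a full table in every round. Combining it with the $\sqrt N$ savings of Parfenov et al. remains open. Theorem 4.1 requires large tables and uses quadratic losses. Faster rates may be possible for small tables, or for fixed $a$ under per-observation Lipschitz bounds.

## A Missing proofs

### A.1 Guarantees for JAM

In every call of `MIX`, the function $\ell_m$ is $F_m$ plus a positive combination of squared distances from $g_m$ to fixed tables. Minimizing $\ell_m+\langle v,g_m\rangle$ is therefore an instance of (3).

**Lemma A.1.** *A mixture satisfying (5) can be found with $\mathcal O(1+\Gamma^2/\tau^2)$ oracle calls.*

*Proof.* We apply Frank–Wolfe to

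$$\varphi(\pi)=\ell_m(\pi)+\langle y_m^t,g_m(\pi)\rangle+\tfrac{\beta_t}2\|g_m(\pi)-g_m(\pi_m^{t-1})\|^2.$$

Put $\tau'=\tau/(2M)$ and $\Theta=16\Gamma/M\ge\beta_t(2R/G)^2$. Start at a point mass that minimizes the first two terms. It is within $\Theta/2$ of $\inf\varphi$.

One oracle call either verifies (5) for the current mixture or finds a violating model. Mixing in that model with weight $\alpha=\min\{1,\tau'/\Theta\}$ decreases $\varphi$ by at least $\alpha\tau'-\alpha^2\Theta/2\ge\alpha\tau'/2$. This can happen at most $\Theta/(\alpha\tau')$ times. □

**Lemma A.2 (Global proximal step).** *Let $\eta\ge D/M$ and $X=\texttt{MIX}(H,c,\mu,\eta)$. Then, for every $x$,*

$$\mathbb E\Big[H(X)+\frac{\mu-\eta}2\mathrm d(X,c)^2\Big]\le H(x)+\frac{\mu+\eta}2\mathrm d(x,c)^2+\tau.\tag{6}$$

*Proof.* Write $\ell=\sum_m\ell_m$, $u=g(x)$, $z^t=g(\pi^t)$, $r_t=\|z^t-u\|$ and $\xi=\sqrt{D\tau}/n$. Sum (5) over $m$ and use the identity $2\langle z^t-z^{t-1},z^t-u\rangle=\|z^t-z^{t-1}\|^2+r_t^2-r_{t-1}^2$. This gives

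$$\ell(\pi^t)+\langle\nabla\Psi(w^t),z^t-u\rangle+\tfrac{\beta_t}2\|z^t-z^{t-1}\|^2\le\ell(x)+\tfrac{\beta_t}2(r_{t-1}^2-r_t^2)+\xi r_t+\tfrac\tau2.$$

Since $g(\nu^t)-w^t=\theta_t(z^t-z^{t-1})$, the two sides of (4) give

$$\Psi(g(\nu^t))\le(1-\theta_t)\Psi(g(\nu^{t-1}))+\theta_t\Big[\Psi(u)+\langle\nabla\Psi(w^t),z^t-u\rangle+\tfrac{D\theta_t}2\|z^t-z^{t-1}\|^2\Big].$$

Let $\epsilon_t=\Psi(g(\nu^t))+\ell(\nu^t)-\Psi(u)-\ell(x)$ and $\gamma_t=2D(2-t/n)$. Combine the two displays using $D\theta_t\le\beta_t$, and multiply by $t(t+1)$:

$$t(t+1)\epsilon_t\le(t-1)t\,\epsilon_{t-1}+\gamma_t(r_{t-1}^2-r_t^2)+2t\xi r_t+t\tau.$$

We have $2t\xi r_t\le(\gamma_t-\gamma_{t+1})r_t^2+nt^2\xi^2/(2D)$, and the last term is at most $t\tau/2$. Telescoping, with $\gamma_1\le4D$ and $\gamma_{n+1}\ge0$, yields

$$\epsilon_n\le4Dr_0^2/n^2+\tau\le\tfrac\eta2\mathrm d(x,c)^2+\tau.$$

It remains to account for sampling. We have $\mathbb E\ell(X)=\ell(\nu^n)$. By independence and (4),

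$$\mathbb E\Psi(g(X))-\Psi(g(\nu^n))\le\frac D{2M}\sum_m\mathbb E\|g_m(X_m)-g_m(\nu_m^n)\|^2\le\frac\eta2\mathbb E\,\mathrm d(X,c)^2.$$

Adding the last two displays proves (6). □

*Proof of Theorem 3.1.* We have $D/M\le\eta\le D\le\eta_J$, and $\eta_j<D$ for $j<J$. The number of rounds is thus at most

$$4S\sigma+4\sigma\sum_{j\ge0}2^{-j/2}+1\le19S\sigma\le T.$$

**Line 2.** For the analysis, continue the sequence to $x^{S+1}$, independently of $\iota$. With $\mu=\eta$, inequality (6) becomes

$$\mathbb E[F(x^{j+1})\mid x^j]\le\inf_x\big[F(x)+\eta\,\mathrm d(x,x^j)^2\big]+\tau.\tag{7}$$

For $j=0$, compare with $x=x^0$ and with near-minimizers of $F$. This gives $\mathbb EF(x^1)-F^*\le E+\tau$.

Define $\delta_j=H_j(c^j)-\inf H_j$. Summing (7) over $j=1,\dots,S$ gives $S\,\mathbb E\delta_0\le E+(S+1)\tau\le3E$. Taking $x=x^j$ in (7) gives $\mathbb EF(c^0)-F^*\le E+S\tau\le2E$.

**Line 4.** Let $e_j=\mathrm d(c^{j+1},c^j)$ for $j\le J$, where $c^{J+1}=\hat x$. Fix $j<J$ and condition on the history up to $c^j$. Inequality (6) with $x=c^j$ gives

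$$\tfrac{17}2\eta_j\mathbb Ee_j^2\le\delta_j+\tau.\tag{8}$$

Every $x$ with $H_{j+1}(x)\le H_{j+1}(c^j)$ satisfies $9\eta_j\mathrm d(x,c^j)^2\le\delta_j$. For such $x$, inequality (6) gives

$$\mathbb EH_{j+1}(c^{j+1})-H_{j+1}(x)\le\frac{\eta_j}2\big(\mathbb Ee_j^2+\mathrm d(x,c^j)^2\big)+\tau\le\frac{\delta_j+\tau}{17}+\frac{\delta_j}{18}+\tau.$$

Optimizing over $x$ and taking full expectations yields $\mathbb E\delta_{j+1}\le\mathbb E\delta_j/8+2\tau$. By the choice of $\tau$,

$$\mathbb E\delta_j+\tau\le7\cdot8^{-j}E/S\qquad(0\le j\le J).\tag{9}$$

**Line 5.** Compare $\hat x$ with $c^J$ in the local problems and use (4):

$$H_J(\hat x)\le H_J(c^J)-\tfrac D2e_J^2+\sqrt{D\tau}\,e_J\le H_J(c^J)-\tfrac D4e_J^2+\tau.\tag{10}$$

Hence $De_J^2\le4(\delta_J+\tau)$. Together with $\eta_J<2D$, (8) and (9), this gives

$$\eta_j^2\,\mathbb Ee_j^2\le56\cdot4^{-j}\eta E/S\qquad(0\le j\le J).$$

**The gradient.** Put $u^j=g(c^j)$ and $\hat u=g(\hat x)$. By the first-order conditions in Line 5, $\nabla F(\hat x)$ is the adjoint of the Jacobian of $g$ applied to

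$$\nabla\Psi(\hat u)-y-2D(\hat u-u^J)-2\eta(\hat u-u^0)-\sum_{i<J}18\eta_i(\hat u-u^i).$$

The Jacobian has norm at most $1$. Also, $\|\hat u-u^i\|\le\sum_{j\ge i}e_j$ and $2\eta+18\sum_{i\le j}\eta_i\le36\eta_j$. Therefore

$$\|\nabla F(\hat x)\|\le\sqrt{D\tau}+39\sum_{j=0}^J\eta_je_j.$$

Since $D\tau\le\eta E/S$, Minkowski's inequality gives $\mathbb E\|\nabla F(\hat x)\|^2\le600^2\eta E/S$. The stated bound follows from $S\ge T/(38\sigma)$ and $\sigma\ge s/19$.

**The value.** Since $\inf H_{j+1}\le H_j(c^j)$, we have $H_{j+1}(c^{j+1})\le H_j(c^j)+\delta_{j+1}$. With $F\le H_J$ and (10), this gives $F(\hat x)\le F(c^0)+\sum_{j=1}^J\delta_j+\tau$. By (9), $\mathbb EF(\hat x)-F^*\le4E\le C_0E_T$.

**The costs.** Each table entry to be sent has magnitude at most $\sqrt NR/G$, and grid spacing $\xi/(D\sqrt{Ma})$ suffices. The ratio of these quantities is $\sqrt{NaD\Gamma}/\xi\le T\sqrt{Na\Gamma/\tau}$. Finally, $\Gamma/\tau\le\mathrm{poly}(T)(1+\Gamma/\Delta)$. This gives the message length and, by Lemma A.1, the number of oracle calls. □

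### A.2 Tools for the lower bounds

Let $k=\lfloor M/2\rfloor$. We form an *odd team* and an *even team* of $k$ clients each. Both constructions start from a quadratic polynomial

$$Q(x)=\Psi(A_1x_1,\dots,A_Mx_M)+\sum_mQ_m(x_m),\qquad\Psi(u)=\frac{D_0}{2M}\Big\|\sum_mu_m-b\Big\|^2,$$

on a set $C=\prod_mC_m$. Here $\|A_m\|\le1$, and each $C_m$ is a compact convex subset of the ball of radius $\rho$ around the origin. Quadratic losses $\mathcal L_i$ produce exactly this form of $\Psi$. If $M$ is odd, the remaining client has $A_m=0$, $Q_m=0$ and $C_m=\{0\}$.

To remove the constraints, take a smooth $\psi$ with $0\le\psi'\le1$ that is the identity on $[0,2\rho]$ and constant on $[3\rho,\infty)$. The map $\chi(x)=\psi(\|x\|)x/\|x\|$ is smooth, $1$-Lipschitz and bounded by $3\rho$. Define

$$g_m=A_m\circ\chi,\qquad F_m=Q_m\circ\chi+\tfrac P2\operatorname{dist}(\cdot,C_m)^2.$$

Then $F=Q$ on $C$, and $\nabla F$ is Lipschitz. The minimum in (3) is attained by coercivity.

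**Lemma A.3.** *For every $\upsilon>0$, there is $P$, independent of the choice of the sets $C_m$, with the following property. For every $x$, its projection $x'$ onto $C$, and every $z\in C$,*

$$F(x)\ge Q(x')-\upsilon,\qquad\langle-\nabla Q(x'),z-x'\rangle\le(2\|\nabla F(x)\|+\upsilon)\|z-x'\|.$$

*Proof.* Let $\Lambda$ bound the first two derivatives of $\tilde Q=Q\circ(\chi,\dots,\chi)$. Take $P\ge\max\{\Lambda,\Lambda^2/\upsilon\}$, and put $e=\|x-x'\|$. Then $F(x)\ge Q(x')-\Lambda e+Pe^2/2\ge Q(x')-\upsilon$.

Next, $\nabla F(x)=\nabla\tilde Q(x)+P(x-x')$, so $Pe\le\|\nabla F(x)\|+\Lambda$. Since $\langle x-x',z-x'\rangle\le0$, the inner product in the statement is at most $(\|\nabla F(x)\|+\Lambda e)\|z-x'\|$. Finally, $\Lambda e\le\|\nabla F(x)\|+\upsilon$. □

**Rescaling.** Suppose that the initial gap is at most $\Delta_0$, and put $\Gamma_0=9D_0M\rho^2$. Let

$$\kappa=\min\{\Delta/\Delta_0,\Gamma/\Gamma_0\},\qquad\varsigma^2=\kappa D_0/D.$$

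Replace $g_m,F_m,\Psi,x^0$ by $\varsigma g_m(\cdot/\varsigma)$, $\kappa F_m(\cdot/\varsigma)$, $\kappa\Psi(\cdot/\varsigma)$, $\varsigma x^0$, and set $f_m=Gg_m$. The new instance has the prescribed constants. Function gaps are multiplied by $\kappa$, and squared gradient norms by $\kappa D/D_0$.

### A.3 Lower bound for arbitrary protocols

Set

$$r=\min\{T,\lceil\sqrt k\rceil\},\quad h=r+T+2,\quad n=80r,\quad K=400T,\quad W=MBK^2,\quad\zeta=\frac1{100K^2}.$$

Then $s/2\le r\le2s$, $r^2\le4k$ and $h\le4T$.

**The tree.** Take a tree of depth $K$. Vertices at depth less than $r$ have one child, and all other internal vertices have $W$ children. Each internal vertex points to an independent, uniformly random child. The pointers from depth $t-1$ to depth $t$ form *level $t$*, which belongs to the team with the parity of $t$. Following all pointers gives the path $v_0,\dots,v_K$.

Let $V_t$ be the set of vertices at depth $t$ whose path from the root follows the pointers at levels $t,t-2,t-4,\dots$. The owner of level $t$ knows $V_t$, and $v_t\in V_t$. The definition gives two facts:

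- Distinct vertices of $V_t$ have distinct parents.
- If $v\in V_t$ is the parent of $v'\in V_{t+1}$, then $v=v_t$ and $v'=v_{t+1}$.

**The embedding.** Split the parameter space into orthogonal blocks $0,\dots,K$, each of dimension $\lceil4K\zeta^{-2}\ln W\rceil$. Assign to each vertex $v$ at depth $t$ a unit vector $\mathbf e_v$ in block $t$, with $|\langle\mathbf e_v,\mathbf e_{v'}\rangle|\le\zeta$ for $v\ne v'$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality and a union bound in each block. Fix one such choice publicly.

Put $b_v=\mathbf e_v+\mathbf e_{\mathrm{parent}(v)}$ and $b_{v_0}=\mathbf e_{v_0}$. Define

$$Z_t=\operatorname{conv}\big(\{0\}\cup\{b_v:v\in V_t\}\big),\qquad C_m=\sum_{t\text{ owned by the team of }m}Z_t.$$

The sum is orthogonal, so we may take $\rho=\sqrt K$.

**The objective.** Let $\mathbf i_m$ be the standard basis of $\mathbb R^{2k}$, and let $\bar{\mathbf i}_m$ be the average of these vectors over the team of $m$. With sign $+$ for the odd team and $-$ for the even team, set

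$$A_mx=\frac{\big(\pm x,\ (\mathbf i_m-\bar{\mathbf i}_m)\otimes x\big)}{\sqrt2},\qquad Q_m(x)=-\frac{\|x\|^2}{2k},\qquad\Psi(u)=\frac1k\Big\|\sum_mu_m-\frac k{\sqrt2}(\mathbf e_{v_0},0)\Big\|^2.$$

Then $D_0=2M/k\in[4,6]$. The tables have dimension $\mathcal O(MT^6\log(2MTB))$, so they embed isometrically into $\mathcal H$.

For a team with mean $\bar x$, the second component of $A_m$ contributes $\frac1{2k}\sum_m\|x_m-\bar x\|^2$ to $Q$. Adding the terms $Q_m$ of this team leaves $-\frac12\|\bar x\|^2$. Hence $Q$ depends only on the team means.

For $x\in C$, let $\bar x_t\in Z_t$ be the team average of the level-$t$ components, and put $\bar x_0=b_{v_0}$. Then $Q=kq$, where

$$\begin{aligned}q&=\frac12\Big\|\sum_{t=0}^K(-1)^t\bar x_t\Big\|^2-\frac1{2k}\sum_{t=1}^K\|\bar x_t\|^2\\&=\frac12+\frac{1-1/k}2\sum_{t=1}^K\|\bar x_t\|^2-\sum_{t=1}^K\langle\bar x_{t-1},\bar x_t\rangle.\end{aligned}\tag{11}$$

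At the starting point, every level-$t$ component equals $\max\{0,1-t/r\}\,b_{v_t}$. This point does not depend on the pointers, and it has $q\le1/(2r)$. On $C$ we have $q\ge-K/k$.

Apply Lemma A.3 with $\upsilon=\frac12(512n^3)^{-1/2}$. The initial gap is at most $k/(2r)+K+1$. We may therefore take

$$\Delta_0=C_0kT/r^2,\qquad\Gamma_0\le C_0kT.\tag{12}$$

**Shallow points.** For $x\in C$, each client uses a fixed local rule to write its level-$t$ component as a convex combination of $0$ and the vectors $b_v$, $v\in V_t$. Let $p_t$ be the team average of the coefficient of $b_{v_t}$. Put $p_0=1$ and $p_{K+1}=0$. We call $x$ *shallow* if $p_t\le1/40$ for all $t>h$.

**Lemma A.4.** *If $x\in C$ is shallow, then $Q(x)-\min_CQ\ge k/K+K/4$. Moreover, there is $z\in C$ with*

$$\|z-x\|^2\le8kn,\qquad\langle-\nabla Q(x),z-x\rangle\ge\frac k{8n}.$$

*Proof.* Write $\bar x_t=p_tb_{v_t}+\omega_t$. For $t\ge1$ and all $t'$, the two facts about $V_t$ give

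$$\|b_{v_t}\|^2=2,\quad\langle b_{v_{t-1}},b_{v_t}\rangle=1,\quad|\langle\omega_t,b_{v_{t'}}\rangle|\le2\zeta,\quad|\langle\omega_{t-1},\omega_t\rangle|\le\zeta.\tag{13}$$

*The value.* Substituting (13) into (11) gives

$$q\ge\frac12\sum_{t=0}^K(p_t-p_{t+1})^2-\frac1k\sum_{t=1}^Kp_t^2-7K\zeta.$$

If all $\omega_t$ vanish, equality holds without the last term.

At a shallow point, $p_0-p_{h+1}\ge39/40$. By Cauchy–Schwarz, the first term is then at least $(39/40)^2/(2(h+1))\ge38/K$. Also, $\sum_{t\ge1}p_t^2\le h+K/1600\le K/50$.

In comparison, the point with $\omega_t=0$ and $p_t=\min\{1,2(K-t)/K\}$ has $q\le1/K-K/(2k)$. Subtracting proves the first claim.

*The direction.* Let $t_0\le h$ be the last index with $p_{t_0}\ge1/2$. Then $t_0+n<K$. For $t=t_0+j$ with $0<j<n$, put

$$\phi_j=\sin\frac{\pi j}n,\qquad\alpha_t=\frac{\phi_j}{2(1-p_t)}\in[0,1].$$

Obtain $z$ by moving every level-$t$ component a fraction $\alpha_t$ of the way to $b_{v_t}$. Then $z\in C$ and $\|z-x\|^2\le8kn$. The average $\bar x_t$ changes by $\alpha_t((1-p_t)b_{v_t}-\omega_t)$.

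Using (13) and dropping the nonnegative term $(1-1/k)\|\omega_t\|^2$, we get

$$\big\langle\bar x_{t-1}+\bar x_{t+1}-(1-\tfrac1k)\bar x_t,\ (1-p_t)b_{v_t}-\omega_t\big\rangle\ge(1-p_t)\big(p_{t-1}+p_{t+1}-(2-\tfrac2k)p_t\big)-12\zeta.$$

By (11), it follows that $\frac1k\langle-\nabla Q(x),z-x\rangle\ge\Sigma/2-12n\zeta$, where

$$\begin{aligned}\Sigma&=\sum_{j=1}^{n-1}\phi_j\big(p_{t_0+j-1}+p_{t_0+j+1}-(2-\tfrac2k)p_{t_0+j}\big)\\&=\phi_1(p_{t_0}+p_{t_0+n})+\Big(\frac2k-2+2\cos\frac\pi n\Big)\sum_{j=1}^{n-1}\phi_jp_{t_0+j}.\end{aligned}$$

The first term is at least $1/n$, and $2-2\cos(\pi/n)\le\pi^2/n^2$. There are two cases.

- If $r\ge\sqrt k$, the second term is nonnegative.
- Otherwise $r=T$, so $h\le n/20$. Then $\sum_{j=1}^{n-1}p_{t_0+j}\le h/2+n/40\le n/20$, and the second term is at least $-1/(2n)$.

In both cases, $\Sigma\ge1/(2n)$. Since $12n\zeta\le1/(8n)$, the second claim follows. □

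**Lemma A.5.** *For every $(T,B)$-protocol, the projection of $\hat x$ onto $C$ is shallow with probability at least $1/2$ over the pointers and the random string.*

*Proof.* Fix the random string and treat each team as one player. Each client computes its own projection and its coefficients. It then lists the ancestors at depth $h+1$ of all vertices deeper than $h$ with coefficient above $1/40$. A team's combined list has at most $40kK$ entries. If the projection is not shallow, one of the two lists contains $v_{h+1}$. This vertex lies $T+3$ levels below $v_r$.

Let X be the player who owns the pointer at $v_r$, and let Y be the other. The server has no private input, so both players can simulate it. Let Y send its messages of round 1, then X those of rounds 1 and 2, then Y those of rounds 2 and 3, and so on. This gives $T+1$ alternating messages of at most $MB$ bits each.

Now consider complete $W$-ary trees of depth at least $j+2$, with $j$ alternating messages of this size, where the first speaker does not own the root. Let $\beta_j$ be the supremum of the probability that one of two such lists contains the true vertex at depth $j+2$. With no messages, that vertex is uniform over $W$ possibilities given either player's input. Hence $\beta_0\le80kK/W$.

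For $j\ge1$, let $Y_1,\dots,Y_W$ be the first speaker's pointers in the subtrees of the root, and let $\mathsf m$ be the first message. These inputs are independent, so their mutual informations with $\mathsf m$ satisfy $\sum_iI(Y_i;\mathsf m)\le MB$. The root pointer $i$ is uniform and independent of all of them. By the Pinsker and Jensen inequalities, the law of $Y_i$ given $\mathsf m$ is within total variation $\sqrt{MB/W}$ of its prior, on average over $(i,\mathsf m)$.

For fixed $(i,\mathsf m)$, define a protocol on subtree $i$. The owner of the original root sets its pointer to $i$ and samples its pointers in the other subtrees from the prior. The other player samples its remaining input conditionally on $(Y_i,\mathsf m)$, or arbitrarily if this pair is impossible. They then run the remaining $j-1$ messages.

The new first speaker does not own the root of the subtree. On uniform inputs, this protocol therefore succeeds with probability at most $\beta_{j-1}$. If $Y_i$ instead has its conditional law, the protocol reproduces the original one given $(i,\mathsf m)$. Averaging gives $\beta_j\le\beta_{j-1}+\sqrt{MB/W}$. Hence

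$$\beta_{T+1}\le\frac{80kK}W+\frac{T+1}K<\frac12.\qquad\square$$

*Proof of Theorem 4.1.* By Lemma A.5, there is a fixed choice of pointers for which the projected output is shallow with probability at least $1/2$. On this event, Lemmas A.3 and A.4 give

$$2\|\nabla F(\hat x)\|+\upsilon\ge\sqrt{\frac k{512n^3}},\qquad F(\hat x)-F^*\ge\frac kK+\frac K4-\upsilon.$$

Thus $\|\nabla F(\hat x)\|^2\ge c_0k/r^3$. Since either $r=T$ or $r^2\ge k$, we also have $F(\hat x)-F^*\ge c_0kT/r^2$. By (12), the rescaling factor satisfies $\kappa\ge c_0r^2E_T/(kT)$. Rescaling and using $s/2\le r\le 2s$ proves both bounds. □

### A.4 Lower bound for local gradient steps

*Proof of Theorem 4.2.* Let $K=T+2$, $C_m=[0,1]^K$, $\rho=\sqrt K$ and $x^0=0$. The team with the parity of $t$ *leads* coordinate $t$, and the other team *follows* it. Let $A_m$ be diagonal, with entry $1$ on led coordinates and $-1/2$ on followed ones. We identify its outputs with $K$ normalized coordinates of $\mathcal H$. With the convention $x_{m,0}=1$, set

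$$\Psi(u)=\frac1{2k}\Big\|\sum_mu_m\Big\|^2,\qquad Q_m(x_m)=-2\sum_{t\text{ led by }m}x_{m,t-1}x_{m,t}.$$

Apply Lemma A.3 with $\upsilon=1/140$. Then $D_0\in[2,3]$ and $\Delta_0,\Gamma_0\le C_0kT$.

**Progress per round.** Suppose that $P_m,U_m\subseteq\{1,\dots,t\}$, where $t\ge0$ has the parity of the client's team. Local operations preserve this inclusion. Indeed, $Q_m$ couples only pairs $(t'-1,t')$ with $t'$ led by the client, and the penalty gradient vanishes on zero coordinates. Moreover, $\chi$ preserves supports, and its Jacobian at $x$ is a linear combination of $I$ and $xx^\top$.

By induction, after $j$ rounds and any local work, all supports lie in $\{1,\dots,j+1\}$. Hence coordinate $K$ is zero for every client, both in $\hat x$ and in its projection $x$ onto $C$.

**A large gradient.** Suppose that $2\|\nabla F(\hat x)\|+\upsilon\le\sqrt k/70$. Let $l_t$ and $o_t$ be the averages of $1-x_{m,t}$ over the leaders and the followers of $t$, respectively, with $o_0=0$. Put $y_t=(1-l_t)-\frac12(1-o_t)\le1$.

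The derivative $\partial Q/\partial x_{m,t}$ equals $y_t-2x_{m,t-1}$ for a leader. For a follower, it is at most $-y_t/2$. Apply Lemma A.3 to the point $z$ that raises coordinate $t$ of one team to $1$, so that $\|z-x\|\le\sqrt k$. For leaders, use the inequality $x_{m,t-1}(1-x_{m,t})\ge(1-x_{m,t})-(1-x_{m,t-1})$. The two choices of team give

$$l_t\le2o_{t-1}+\frac1{70},\qquad\frac{y_to_t}2\le\frac1{70}.$$

If $o_{t-1}\le8/70$, then $l_t<1/4$. This implies $y_t\ge1/4$, and so $o_t\le8/70$. By induction, $l_K<1/4$, which contradicts $l_K=1$.

Therefore $\|\nabla F(\hat x)\|\ge\sqrt k/280$. Rescaling with $\kappa\ge c_0\min\{\Delta,\Gamma\}/(kT)$ completes the proof. □
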